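# POLICY LOSS OF OFF-LINE AND ON-LINE Q-LEARNING ON RANDOM GRIDS FOR SMOOTH CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a grid, a greedy policy can raise its estimated reward by steering the state to favourable positions inside the cells. This paper determines what that costs on the real system. The problems considered are smooth and discounted, with $d$ state variables, $m\le d$ decision variables and finitely valued additive noise. The optimal policy is interior and nondegenerate, its closed loop satisfies a growth bound, and the input Jacobian has no vanishing minor. The grids are rectangular, with random offsets and random spacings of order $h$ for states and $\eta$ for decisions. From every nondegenerate initial state, the limiting policy of off-line Q-learning has a loss whose exact order in probability is
$$\max\{\eta^2,\ (h^d\eta^m)^{2/(2d+m)},\ h^{2d/(2d-m)}\}.$$
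If the cells are sampled almost uniformly and each row of the state Jacobian has at least two nonzero entries, the loss of on-line Q-learning has order at most
$$\max\{\eta^2,\ (h^d\eta^{2m})^{1/(d+m)},\ h^{(d+m)/d}\}.$$
This order is exact for deterministic systems under one further nondegeneracy condition. Under these assumptions, perceptual aliasing can therefore improve the learned policy by a power of the mesh.

**Keywords:** dynamic programming, discretization, Q-learning, perceptual aliasing, convergence rate, Diophantine approximation.

## 1. INTRODUCTION

The convergence of discretization procedures in dynamic programming was established by Bertsekas (1975), Whitt (1978) and Chow and Tsitsiklis (1991). The IFAC paper that prompted the present work, called the source paper below, carries it over to off-line Q-learning, in which a simulator is started at one representative point of each cell. It closes by noting that on-line learning must start wherever the real state happens to be, and so is subject to perceptual aliasing. On-line convergence under a fixed exploration policy is now known (Singh *et al.*, 1995; Kara *et al.*, 2023).

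This paper asks how good the two learned policies are when the control problem is smooth, and which of them is better.

The known bounds do not separate them in order. For Lipschitz models the loss bounds are of first order in the state mesh, and this is optimal over that class (Saldi *et al.*, 2017; Kara *et al.*, 2023). Biçer *et al.* (2025) refine such bounds, choosing point masses as cell weights when the choice is free. Van Roy (2006) shows that the weights affect how the loss depends on the discount factor. For smooth concave models with interpolation between grid points, Santos and Vigo-Aguiar (1998) prove second-order accuracy. A recent preprint (arXiv:2612.23350) studies how grid policies depart from the linear regulator near an unstable equilibrium. None of these gives the fractional orders found here.

For smooth nondegenerate problems with finitely valued additive noise, on random rectangular grids, the exact order of the off-line loss is obtained below. It implies that a table with $N$ entries loses at least order $N^{-2/(2d+m)}$, however the entries are divided between states and decisions. For on-line learning, an upper bound is proved under the sampling and coupling conditions of Section 3. A matching lower bound is proved for nondegenerate deterministic systems. For $d=2$, $m=1$ and $\eta=h$, the orders are $h^{6/5}$ off-line and $h^{4/3}$ on-line, although the same table can represent a policy with loss $O(h^2)$.

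That maximization turns approximation errors into overestimates is an old observation (Thrun and Schwartz, 1993). The new step is to determine how far the greedy decision moves in order to collect the overestimate. This is a problem of inhomogeneous Diophantine approximation, to which the classical transference method (Cassels, 1957) is applied.

## 2. Q-LEARNING WITH AGGREGATED STATES

Let $G$ be a finite set of aggregated states, $H(z)$ a finite set of decisions at $z\in G$, and $0<\gamma<1$. Q-learning (Watkins, 1989) processes samples $(z_k,u_k,r_k,z_k')$ by
$$Q_{k+1}(z_k,u_k)=(1-\alpha_k)Q_k(z_k,u_k)+\alpha_k\Big[r_k+\gamma\max_{u\in H(z'_k)}Q_k(z_k',u)\Big],\tag{1}$$
leaving the other entries unchanged. Take $\alpha_k=1/n$ at the $n$th occurrence of the pair. The following result is known (Singh *et al.*, 1995; Kara and Yüksel, 2024) and requires no Markov property.

**Theorem 1:** Suppose that the following conditions hold.

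A.1: Every pair $(z,u)$ occurs infinitely often, and the rewards are bounded.

A.2: Along the occurrences of $(z,u)$, the mean reward tends to $R(z,u)$ and the frequency of the successor $z'$ tends to $P(z'|z,u)$.

Then $Q_k$ converges to the solution of
$$\hat Q(z,u)=R(z,u)+\gamma\sum_{z'}P(z'|z,u)\hat V(z'),\qquad \hat V(z)=\max_{u\in H(z)}\hat Q(z,u).\tag{2}$$

*Proof:* The iterates are bounded, and each visited entry is the mean of its past targets. If $\hat V(z'_k)$ replaces the maximum in these targets, their mean tends to $\hat Q(z,u)$ by A.2. Hence $\limsup\|Q_k-\hat Q\|_\infty\le\gamma\limsup\|Q_k-\hat Q\|_\infty$. Q.E.D.

The rest of the paper concerns the limit $\hat Q$.

## 3. DISCRETIZATION PROCEDURE

The state $x_k\in S\subset\mathbb R^d$ evolves by
$$x_{k+1}=f(x_k,u_k)+w_k,\qquad u_k\in U(x_k)\subset\mathbb R^m,\qquad 1\le m\le d.\tag{3}$$
The $w_k$ are independent and take values $w^1,\dots,w^s$ with probabilities $p_1,\dots,p_s>0$. The deterministic case is $s=1$. The set $S$ is a convex body, and the sets $U(x)$ are uniformly bounded. All successors $f(x,u)+w^l$ lie in a convex body $S'$ contained in the interior of $S$.

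The controller maximizes $E\sum_k\gamma^kg(x_k,u_k)$. Let $V$ be the optimal value, and put
$$Q(x,u)=g(x,u)+\gamma\sum_lp_lV(f(x,u)+w^l).$$

*The grids.* Given $h,\eta>0$, put $h_i=h/a_i$ and $\eta_j=\eta/b_j$, where $a_1,\dots,a_d,b_1,\dots,b_m$ are independent and uniform on $[1,2]$. Let $\Lambda=\prod_ih_i\mathbb Z$ and $\Lambda'=\prod_j\eta_j\mathbb Z$. The state grid is $o+\Lambda$ and the decision grid is $H=o'+\Lambda'$. Each offset is uniform over a period, and the two grids are independent. They are drawn once, before learning, and $\Pr$ refers to this draw.

The cell with centre $z$ is $S_z=z+\prod_i[-h_i/2,h_i/2)$, and $[x]$ denotes the centre of the cell containing $x$. The set $G$ consists of the centres of the cells that meet $S'$. For small $h$ these cells lie in $S$.

*The two methods.* In both methods every pair is sampled infinitely often. If $\mu_{z,u}$ is the long-run distribution of the state at which $(z,u)$ is tried, then (2) holds with
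$$R(z,u)=\int g(x,u)\,\mu_{z,u}(dx),\qquad P(z'|z,u)=\sum_lp_l\,\mu_{z,u}\{x:[f(x,u)+w^l]=z'\}.\tag{4}$$

1. In *off-line* learning, $H(z)=H\cap U(z)$ and $\mu_{z,u}$ is the point mass at $z$. This is the procedure of the source paper, with cell centres as representatives.

2. In *on-line* learning, $H(z)$ consists of the points of $H$ admissible throughout $S_z$. It is assumed that $\mu_{z,u}$ exists and that, with $K_0$ independent of the grids,
$$\Big|\operatorname{vol}(S_z)\frac{d\mu_{z,u}}{dx}-1\Big|\le K_0h\quad\text{on }S_z.\tag{5}$$

Condition (5) holds for episodic random exploration in the following situation. Let $U(x)=U$ be compact and let each $f(\cdot,u)$ be a diffeomorphism, with $f$ of class $C^2$. Run independent episodes of fixed length, with independent decisions uniform on $H\cap U$. Draw the initial state from a Lipschitz density that vanishes outside $S$ and is positive on $S'$, and skip samples outside the cells of $G$. By change of variables, the state density at each stage is Lipschitz, uniformly in the grids. The mean of these densities is bounded below near $S'$, which gives (5).

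*The loss.* Let $\hat\pi(x)$ be any maximizer of $\hat Q([x],\cdot)$. If $Y_k$ is the trajectory of the real system (3) under $\hat\pi$ from $Y_0=x\in S'$, telescoping gives the loss
$$\ell(x)=V(x)-V^{\hat\pi}(x)=E\sum_{k\ge0}\gamma^k\big[V(Y_k)-Q(Y_k,\hat\pi(Y_k))\big].\tag{6}$$

The assumptions on the control problem are as follows.

B.1: The functions $f,g$ are $C^2$ on $\mathbb R^d\times\mathbb R^m$, and $V$ has a Lipschitz gradient on $S$.

B.2: There are a Lipschitz optimal policy $\pi$ and constants $r_0,c,C>0$ such that $U(x)$ contains the ball of radius $r_0$ about $\pi(x)$, and
$$c|u-\pi(x)|^2\le V(x)-Q(x,u)\le C|u-\pi(x)|^2,\qquad x\in S,\ u\in U(x).$$

B.3: In some norm $\|\cdot\|$, the closed loop $F(x)=f(x,\pi(x))$ has a Lipschitz constant $L$ with $\gamma L^2<1$.

B.4: For every $x\in S$, all square submatrices of $B(x)=\partial_uf(x,\pi(x))$ are nonsingular. For $m=1$ this says that no entry vanishes.

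B.5 (on-line case only): For every $x\in S$, each row of $A(x)=\partial_xf(x,\pi(x))$ has at least two nonzero entries.

A state $x\in S'$ is called *regular* if, for all $i$ and $l$,
$$F_i(x)+w_i^l\ne x_i,\qquad \sum_{l'}p_{l'}\,\partial_iV(F(x)+w^{l'})\ne0.\tag{7}$$

As an example, take a linear-quadratic regulator $f=Ax+Bu$ with positive definite costs, centred noise and $B$ as in B.4. Suppose that its optimal policy $\pi(x)=Tx$ is stabilizing. Choose a norm with $\|A+BT\|<1$, let $S'\subset S$ be large balls of nearly equal radius, and let $U(x)$ consist of the decisions whose successors all lie in $S'$. Then B.1–B.4 hold. If $A$ is invertible, so is $A+BT$, and every state outside finitely many hyperplanes is regular. If also $\|A\|+\|B\|\|T\|<1$, then $U(x)$ can be a fixed ball, so that episodic exploration gives (5).

## 4. CONVERGENCE RATE ANALYSIS

Put $q=1$ in the off-line case and $q=2$ in the on-line case. Throughout this section B.1–B.4 hold, and for $q=2$ so do B.5 and (5). The meshes $h,\eta$ are sufficiently small, with no restriction on their ratio. Constants $c,C>0$ may change from line to line but never depend on the grids. Define $\delta=\delta_q$ by
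$$\delta_1^2=\max\{\eta^2,\ (h^d\eta^m)^{2/(2d+m)},\ h^{2d/(2d-m)}\},\tag{8}$$
$$\delta_2^2=\max\{\eta^2,\ (h^d\eta^{2m})^{1/(d+m)},\ h^{(d+m)/d}\}.\tag{9}$$
Note that $\delta\ge h$.

The first task is to isolate the reward that rounding appears to offer. With $\sigma(t)=\lfloor t+\frac12\rfloor-t$,
$$[y]_i-y_i=h_i\,\sigma((y_i-o_i)/h_i).$$
Let $\xi$ be uniform on $[-\frac12,\frac12]^d$. Put $\nu_i(x)=0$ off-line and $\nu_i(x)=\sum_jA_{ij}(x)(a_i/a_j)\xi_j$ on-line. Define $\psi_{i,x}(t)=E\sigma(t+\nu_i(x))$ and
$$\Phi_i(x,y_i)=\gamma h_i\sum_lp_l\,\partial_iV(F(x)+w^l)\,\psi_{i,x}\Big(\frac{y_i+w_i^l-o_i}{h_i}\Big),\qquad \Phi=\sum_i\Phi_i .\tag{10}$$
Let $X_{k+1}=F(X_k)+w_k$ be the optimal trajectory from $X_0=x$, and set
$$M(x)=\sup_y\Phi(x,y),\qquad \Delta(x,y)=M(x)-\Phi(x,y),\qquad W(x)=E\sum_{k\ge0}\gamma^kM(X_k).\tag{11}$$
Thus $M$ is the largest gain from rounding, and $\Delta\in[0,Ch]$ is the part of it missed at $y$.

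Two properties of the on-line case will be used. By B.5 and compactness, two of the uniform summands of $\nu_i$ have widths bounded below. Their sum has a trapezoidal density, which is Lipschitz in its argument and in the two widths. Hence $\nu_i$ has a bounded density $\rho_i$ of bounded support, Lipschitz in its argument and in the coefficients of $\nu_i$. Since $\psi_{i,x}'(t)=-1+\sum_{n\in\mathbb Z}\rho_i(n+\frac12-t)$,
$$\psi_{i,x}'(t)\ \text{ is uniformly Lipschitz in }(t,x,a).\tag{12}$$
Also, $t+\nu_i$ is within $r$ of a jump of $\sigma$ with probability at most $Cr$. So for any random variable $\nu'$ with $|\nu'-\nu_i|\le r$,
$$E|\sigma(t+\nu')-\sigma(t+\nu_i)|\le Cr.\tag{13}$$

**Theorem 2:** The function $e=V+W-\hat V$ on $G$ satisfies
$$e(z)=\min_{u\in H(z)}\Big\{\Gamma(z,u)+\gamma\sum_{z'}P(z'|z,u)e(z')\Big\},\tag{14}$$
where the minimizers are the greedy decisions and, with $v=u-\pi(z)$,
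$$c|v|^2-Ch^2\le\Gamma(z,u)-\Delta(z,f(z,u))\le C|v|^2+Ch^2.\tag{15}$$
Consequently $-Ch^2\le e\le C(h+\eta^2)$, the policy $\hat\pi$ is admissible on $S'$, and
$$c|\hat\pi(z)-\pi(z)|^2+\Delta(z,f(z,\hat\pi(z)))\le e(z)+Ch^2.\tag{16}$$

*Proof:* By B.1, B.2 and, on-line, (13), we have $|\Phi(x,y)-\Phi(x',y)|\le Ch|x-x'|$. So $M$ has Lipschitz constant $Ch$. The same is true of $W$, because B.3 implies $\gamma L<1$.

Define
$$\Gamma(z,u)=(V+W)(z)-R(z,u)-\gamma\sum_{z'}P(z'|z,u)(V+W)(z').$$
Then (14) is a rearrangement of (2). For $x$ distributed according to $\mu_{z,u}$ and $y=f(x,u)+w^l$, Taylor's formula gives
$$(V+W)([y])=V(y)+\nabla V(F(z)+w^l)\cdot([y]-y)+W(F(z)+w^l)+O(h^2+h|v|).$$
Multiply by $\gamma p_l$, sum over $l$, add $g(x,u)$ and integrate. We claim that the result is
$$Q(z,u)+\Phi(z,f(z,u))+\gamma\sum_lp_lW(F(z)+w^l)+O(h^2+h|v|).\tag{17}$$

Off-line this is immediate. On-line, $Q(\cdot,u)$ has a Lipschitz gradient on $S_z$, and by (5) the mean of $\mu_{z,u}$ is $z+O(h^2)$. Hence $\int Q(x,u)\,d\mu_{z,u}=Q(z,u)+O(h^2)$. In the rounding term, replacing $\mu_{z,u}$ by the uniform distribution costs $O(h^2)$. With $x_j=z_j+h_j\xi_j$,
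$$f_i(x,u)/h_i=f_i(z,u)/h_i+\nu_i(z)+O(h+|v|),$$
and (13) gives (17).

Since $W(z)=M(z)+\gamma\sum_lp_lW(F(z)+w^l)$, it follows that
$$\Gamma(z,u)=V(z)-Q(z,u)+\Delta(z,f(z,u))+O(h^2+h|v|).$$
Now B.2 and Young's inequality give (15).

From $\Gamma\ge-Ch^2$ we get $e\ge-Ch^2$, and then (14) gives (16). Using the grid decision nearest to $\pi(z)$ at every $z$ gives $e\le C(h+\eta^2)$. Therefore $|\hat\pi-\pi|\le C(\sqrt h+\eta)<r_0$ on $S'$. Q.E.D.

By Theorem 2, the greedy policy trades a deviation from $\pi$ against a miss of the best position in the cell. To measure the terms of this trade, put
$$\omega(y)=h\big(\operatorname{dist}(y,\Lambda)/h\big)^q,$$
$$\zeta(x)=h^2+\sup_{u_0\in\mathbb R^m,\ y\in\mathbb R^d}\ \min_{u\in H}\Big\{|u-u_0|^2+\omega\big(B(x)(u-u_0)-y\big)\Big\}.\tag{18}$$
Since $\operatorname{dist}(\cdot,\Lambda)$ is subadditive and at most $Ch$, we have $\zeta\le C(h+\eta^2)$ and
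$$\omega(y+y')\le2\omega(y)+C|y'|.\tag{19}$$

**Theorem 3:** For all $x\in S$ and $t>0$,
$$\Pr\{\zeta(x)>t\delta^2\}\le C/t.\tag{20}$$

*Proof:* For $0\le j\le m$ let
$$\Pi_j(r)=(\eta/r)^{m-j}\,(h/r)^j\,(h/r^2)^{(d-j)/q}.\tag{21}$$
By (8) and (9), $\delta$ is the least $r\ge\eta$ with $\Pi_0(r)\le1$ and $\Pi_m(r)\le1$. Since $\Pi_j=\Pi_0^{1-j/m}\Pi_m^{j/m}$, we have $\Pi_j(\delta)\le1$ for all $j$.

Fix $r\ge C_0\delta$ with $C_0$ large, and put $B=B(x)$ and $\tau=h(r^2/h)^{1/q}$. Consider the lattice
$$\mathcal L=\{(v/r,\ (Bv-\lambda)/\tau):v\in\Lambda',\ \lambda\in\Lambda\}\subset\mathbb R^{m+d}.$$
Its dual consists of the vectors $(r(\theta'-B^{\mathsf T}\theta),\ \tau\theta)$, where $\theta_i=a_in_i/h$, $\theta'_k=b_kn'_k/\eta$, $n\in\mathbb Z^d$ and $n'\in\mathbb Z^m$.

The transference theorem of Banaszczyk (1993) states that, for a full-rank lattice in $\mathbb R^{m+d}$, the covering radius times the length of the shortest nonzero dual vector is at most $(m+d)/2$. Suppose that every nonzero dual vector is longer than 1. Approximate the point $((u_0-o')/r,\ (B(u_0-o')+y)/\tau)$ by $\mathcal L$. This gives $u\in H$ with $|u-u_0|\le Cr$ and $\operatorname{dist}(B(u-u_0)-y,\Lambda)\le C\tau$. Hence $\zeta(x)\le Cr^2$.

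Otherwise there is $(n,n')\ne0$ with
$$|n_i|\le\bar n:=(h/r^2)^{1/q},\qquad |\theta'_k-(B^{\mathsf T}\theta)_k|\le1/r\qquad\text{for all }i,k.\tag{22}$$
Here $n\ne0$, because $r>\eta$, so we may assume $\bar n\ge1$. We bound the probability of (22) for fixed $n$ and fixed $J=\{k:n'_k=0\}$. Write $j=|J|$.

Let $k\notin J$ and condition on $a$. The requirement is $|b_kn'_k-\beta|\le\eta/r\le\frac12$ for a fixed number $\beta$. The nonzero integers for which this is possible satisfy $|n_k'|-\frac12\le|\beta|\le2|n_k'|+\frac12$, so their absolute values lie within a factor 3 of one another. Each confines $b_k$ to an interval of length $2\eta/(r|n'_k|)$. The total probability is at most $C\eta/r$. By independence, the indices outside $J$ contribute a factor $C(\eta/r)^{m-j}$. If $j=0$, summing over the at most $C\bar n^d$ vectors $n$ gives $C\Pi_0(r)$.

If $j\ge1$, it is also required that
$$\Big|\sum_iB_{ik}a_in_i\Big|\le h/r,\qquad k\in J.\tag{23}$$
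Let $I$ index $j$ entries of $n$ of largest absolute value. By B.4 and compactness, the submatrix $B_{IJ}$ has a uniformly bounded inverse. If $n$ vanished outside $I$, then (23) would give $1\le Ch/r$, which is false for large $C_0$. So $j\le d-1$, and $n_i\neq0$ for $i\in I$.

Given the other $a_i$, (23) confines $(a_in_i)_{i\in I}$ to a ball of radius $Ch/r$. This has probability at most $C(h/r)^j/\prod_{i\in I}|n_i|$. For given $(n_i)_{i\in I}$, the number of choices of the remaining entries is at most
$$\big(3\min_{i\in I}|n_i|\big)^{d-j}\le3^d\prod_{i\in I}|n_i|^{(d-j)/j}.$$
The sum of the probabilities over $n$ is therefore at most
$$C(\eta/r)^{m-j}(h/r)^j\Big(\sum_{1\le i\le\bar n}i^{(d-j)/j-1}\Big)^j\le C\Pi_j(r).$$

For $j\le d-1$ we have $\Pi_j(r)=\Pi_j(\delta)(\delta/r)^{m+2(d-j)/q}\le(\delta/r)^2$. Summing over $J$ gives $\Pr\{\zeta(x)>Cr^2\}\le C(\delta/r)^2$. This proves (20) for large $t$, and for bounded $t$ it is trivial. Q.E.D.

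**Theorem 4:** Let $x\in S'$, $z=[x]$ and $\varepsilon>0$. There is a constant $K$, independent of $h$ and $\eta$, such that with probability at least $1-\varepsilon$,
$$\ell(x)\le K\delta^2,\qquad|\hat V(z)-V(z)-W(z)|\le K\delta^2,\qquad\Delta(z,f(z,\hat\pi(x)))\le K\delta^2.\tag{24}$$

*Proof:* In this proof $z$ ranges over $G$, and constants may depend on $\varepsilon$.

*Step 1: one stage.* We show that, outside an event of probability $\varepsilon/2$, every $z$ has a decision $u\in H(z)$ with
$$|u-\pi(z)|^2\le\zeta(z),\qquad\Gamma(z,u)\le C\zeta(z).\tag{25}$$
Given a target $y^\circ\in\mathbb R^d$, apply (18) with $u_0=\pi(z)$ and $y=y^\circ-F(z)$. Since $f(z,u)=F(z)+B(z)v+O(|v|^2)$, inequality (19) yields $u\in H$ with
$$|v|^2\le\zeta(z),\qquad\omega(f(z,u)-y^\circ)<t:=C_1\zeta(z).$$
This $u$ belongs to $H(z)$ by B.2. By (15), it remains to choose $y^\circ$ so that $\Delta(z,f(z,u))\le Ct$.

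On-line, take a maximizer of $\Phi(z,\cdot)$. This function is $\Lambda$-periodic, and by (12) its gradient has Lipschitz constant $C/h$. So $\Delta(z,y)\le C\omega(y-y^\circ)$.

Off-line, $\Phi_i(z,\cdot)$ is right-continuous, and is affine with bounded slope between the points of
$$D_i=\bigcup_l\big(o_i-w_i^l+h_i(\mathbb Z+\tfrac12)\big).$$
If $w_i^l\ne w_i^{l'}$, then $(w_i^l-w_i^{l'})a_i/h$ is uniform on an interval of length at least 1. So for a small constant $\chi>0$, with probability at least $1-\varepsilon/2$, distinct points of each $D_i$ are at least $\chi h$ apart.

The supremum of $\Phi_i(z,\cdot)$ is a one-sided limit at an endpoint of an interval of $\mathbb R\setminus D_i$. If $2t\le\chi h$, take $y_i^\circ$ in that interval at distance $t$ from that endpoint. Modulo $h_i$, the number $f_i(z,u)$ then lies in the same interval, within $2t$ of the endpoint, so $\Delta\le Ct$. If $2t>\chi h$, then $\Delta\le Ch\le2Ct/\chi$. This proves (25).

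*Step 2: comparison of trajectories.* Call $\varphi:S\to[0,\infty)$ *slowly varying* if for every $\kappa>0$ there is $C_\kappa$, independent of the grids, such that
$$\varphi(y')\le C_\kappa\varphi(y)+\kappa|y-y'|^2,\qquad y,y'\in S.\tag{26}$$
Using the same $u$ in (18) at two states and applying (19) gives
$$\zeta(y')\le2\zeta(y)+C|y-y'|\sqrt{\zeta(y)}.$$
Thus $\zeta$ is slowly varying. By B.3, so is
$$Z(y)=E\Big[\sum_k\gamma^k\zeta(X_k)\,\Big|\,X_0=y\Big]\ge h^2.$$

Let $\varphi$ be slowly varying. Suppose that $Y_k\in S$, $Y_0=X_0$ and $|Y_{k+1}-F(Y_k)-w_k|^2\le C\varphi(Y_k)$, with the same noise as for $X_k$. We claim that
$$\sum_k\gamma^k\varphi(Y_k)\le C\sum_k\gamma^k\varphi(X_k).\tag{27}$$
Choose $L^2<L_1<L_2<1/\gamma$ and put $d_k=\|Y_k-X_k\|^2$. By B.3 and (26) with small $\kappa$,
$$d_{k+1}\le L_1d_k+C\varphi(Y_k)\le L_2d_k+C\varphi(X_k).$$
The $d_k$ are bounded and $d_0=0$. Summation gives $(1-\gamma L_2)\sum_k\gamma^kd_k\le C\sum_k\gamma^k\varphi(X_k)$. Another use of (26) gives (27).

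*Step 3: the finite model and the real system.* Run the finite model (4) with the decisions (25). Its trajectory satisfies $|z_{k+1}-F(z_k)-w_k|^2\le C\zeta(z_k)$. By (14), $e$ is at most the discounted $\Gamma$-cost of this policy. So (27) gives $e(z)\le CZ(z)$ on $G$.

By (16) and (26), for every $y\in S'$,
$$|e([y])|+|\hat\pi(y)-\pi(y)|^2+\Delta\big([y],f([y],\hat\pi(y))\big)\le CZ(y).$$
Hence the real trajectory under $\hat\pi$ satisfies the hypothesis of (27) with $\varphi=Z$. By (6) and B.2, all three quantities in (24) are at most $CZ_1$, where
$$Z_1=E\sum_k\gamma^kZ(X_k)=E\sum_k(k+1)\gamma^k\zeta(X_k),\qquad X_0=x.$$

*Step 4: averaging over the grids.* The expectation defining $Z_1$ is a sum over finite noise sequences, and the corresponding points $X_k$ do not depend on the grids. Choose $\beta<1$ with $\gamma^\beta\sum_lp_l^\beta<1$. By (20), $E_{\rm grid}\,\zeta(y)^\beta\le C\delta^{2\beta}$ for every $y\in S$. Subadditivity of $t\mapsto t^\beta$ gives
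$$E_{\rm grid}Z_1^\beta\le C\delta^{2\beta}\sum_k(k+1)^\beta\Big(\gamma^\beta\sum_lp_l^\beta\Big)^k\le C\delta^{2\beta}.$$
Markov's inequality completes the proof. Q.E.D.

The last bound in (24) says that the greedy decision misses at most $K\delta^2$ of the gain from rounding. The next theorem bounds the chance that a prescribed decision does so well.

**Theorem 5:** Let $x$ be regular and $z=[x]$. In the on-line case assume also that $s=1$ and that no diagonal entry of $A(x)$ is a nonzero integer. For every $\varepsilon>0$ there are constants $C,r_1>0$ and an event $\Omega$, determined by the state grid, with $\Pr(\Omega)\ge1-\varepsilon$ and the following property. For all $t\ge h$ and all fixed $u^\circ$ with $|u^\circ-\pi(x)|\le r_1$,
$$\Pr\Big(\Omega\cap\big\{\Delta(z,f(z,u))\le ht^q\text{ for some }u\text{ with }|u-u^\circ|\le th\big\}\Big)\le Ct^d.\tag{28}$$

*Proof:* We may assume $t\le1$. Write $z_i=x_i+h_i\xi_i^\circ$. The vector $\xi^\circ$ is independent of $a$, and we condition on it. For noise indices $l_1,\dots,l_d$ define
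$$\phi_i(a)=\big(f_i(z,u^\circ)+w_i^{l_i}-z_i\big)/h_i.$$
Modulo 1, these are the arguments of $\psi_{i,z}$ in (10) at $y=f(z,u^\circ)$. The Jacobian of $h\phi$ with respect to $a$ is
$$\operatorname{diag}\big(F_i(x)+w_i^{l_i}-x_i\big)+O(h+r_1).$$
By (7), $h\phi$ is uniformly bi-Lipschitz on $[1,2]^d$ when $h$ and $r_1$ are small.

Divide $[1,2]^d$ into equal cubes with side between $h/2$ and $h$. Conditionally on any one cube, $\phi$ has a bounded density whose support has bounded diameter. Thus
$$\text{on each cube, the conditional density of }\phi\bmod\mathbb Z^d\text{ is at most }C.\tag{29}$$

*Off-line case.* By (7), the slope of $\Phi_i(z,\cdot)$ is bounded away from zero. Moving uphill to the next point of $D_i$ shows that $\Delta(z,y)\ge c\sum_i\operatorname{dist}(y_i,D_i)$. So the event in (28) forces every $\phi_i$ to be within $Ct$ of $\mathbb Z+\frac12$, for one of the $s^d$ choices of indices. Now (29) gives (28), with $\Omega$ the whole space.

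*On-line case.* A bounded function with $C$-Lipschitz derivative satisfies
$$|\psi'|^2\le2C\min\{\sup\psi-\psi,\ \psi-\inf\psi\}.$$
By (7), (10) and (12), the event in (28) therefore forces
$$|\psi'_{i,z}(\phi_i)|\le Ct\qquad\text{for all }i.\tag{30}$$
The function $\psi_{i,x}$ depends on $a$ but not on $h$. We claim that for almost every $a$ there is $K(a)<\infty$ with
$$\operatorname{Leb}\{\tau\in[0,1]:|\psi_{i,x}'(\tau)|\le t\}\le K(a)\,t\qquad\text{for all }i\text{ and }t>0.\tag{31}$$

Granting this, take $\Omega=\{K(a)\le K_1\}$ with $K_1$ large. Consider a cube containing a point $a^\circ$ of $\Omega$. On this cube, by (12), $\psi'_{i,z}$ differs by at most $Ch\le Ct$ from the function $\psi'_{i,x}$ computed at $a^\circ$. By (29) and (31), the conditional probability of (30) is at most $Ct^d$. Cubes not meeting $\Omega$ contribute nothing, so (28) follows.

It remains to prove (31). Call a periodic piecewise polynomial *nonflat* if it is constant on no interval. The function $\psi_{i,x}$ is obtained from the nonflat function $\sigma$ by successive averages over windows of lengths $|A_{ij}(x)|a_i/a_j$, omitting zero lengths.

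Begin with $j=i$. If $\alpha=|A_{ii}(x)|$ is nonzero, it is not an integer. The average has slopes $\lfloor\alpha\rfloor/\alpha-1$ and $\lceil\alpha\rceil/\alpha-1$, so it is nonflat.

By B.5 at least one other window remains. Given $a_i$, the remaining lengths are independent and have densities. Averaging a nonflat function over a window of length $\alpha$ produces a function whose derivative, on each piece, is
$$\big[P_1(\tau+\alpha/2)-P_2(\tau-\alpha/2)\big]/\alpha.\tag{32}$$
Here $P_1,P_2$ belong to a countable list of nonconstant polynomials that does not depend on $\alpha$. At a multiple zero of (32), $P_1'(\tau+\alpha/2)=P_2'(\tau-\alpha/2)$.

If this common value is zero, then $\alpha$ is one of finitely many differences of critical points. If it is not zero, the zero set of (32) is locally a smooth graph $\alpha(\tau)$, and $\alpha$ is a critical value of that graph. Countably many such graphs suffice, so by Sard's theorem these values form a null set.

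For almost every $\alpha$, then, all the polynomials (32) have only simple real zeros. The average is again nonflat, and its derivative satisfies a bound of the form (31). Induction over the windows proves the claim. Q.E.D.

**Theorem 6:** Let B.1–B.4 hold, let $x$ be regular and let $\varepsilon>0$. There are $K,h_0>0$ such that, for all $h,\eta\le h_0$, each of the following holds with probability at least $1-\varepsilon$.

(i) The off-line policy satisfies
$$K^{-1}\delta_1^2\le\ell(x)\le K\delta_1^2.$$

(ii) Under B.5 and (5), the on-line policy satisfies $\ell(x)\le K\delta_2^2$.

(iii) If, in addition to the hypotheses of (ii), the system is deterministic and no diagonal entry of $A(x)$ is a nonzero integer, the on-line policy satisfies
$$K^{-1}\delta_2^2\le\ell(x)\le K\delta_2^2.$$

*Proof:* The upper bounds are in Theorem 4. By (6) and B.2, $\ell(x)\ge c|\hat\pi(x)-\pi(x)|^2$. It therefore suffices to show that the event
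$$\mathcal E=\{|\hat\pi(x)-\pi(x)|\le\kappa\delta\}$$
has small probability when $\kappa\in(0,1)$ is a small constant.

Take $K\ge1$ from Theorem 4 and put $t=(K\delta^2/h)^{1/q}\ge h$. Outside an event of probability $2\varepsilon$, the event $\Omega$ occurs and $\Delta(z,f(z,\hat\pi(x)))\le ht^q$. Let $\mathcal B$ be the ball of radius $\kappa\delta$ about $\pi(x)$. For small meshes its radius is at most $r_1$. The expected number of points of $H$ in $\mathcal B$ is at most $C(\kappa\delta/\eta)^m$. By the description of $\delta$ after (21), one of three cases occurs.

If $\delta=\eta$, this count alone gives $\Pr(\mathcal E)\le C\kappa^m$.

If $\Pi_0(\delta)=1$, condition on $H$, which is independent of the state grid, and apply (28) to each point of $H\cap\mathcal B$. This gives
$$\Pr(\mathcal E)\le2\varepsilon+C(\kappa\delta/\eta)^mt^d=2\varepsilon+CK^{d/q}\kappa^m.$$

If $\Pi_m(\delta)=1$, cover $\mathcal B$ by at most $C+C(\kappa\delta/(th))^m$ balls of radius $th$ with centres in $\mathcal B$. Applying (28) to each centre gives
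$$\Pr(\mathcal E)\le2\varepsilon+Ct^d+C\kappa^m(\delta/h)^mt^{d-m}=2\varepsilon+Ct^d+CK^{(d-m)/q}\kappa^m.$$
In this case $\delta^2/h$ is a positive power of $h$, so $t\to0$ as $h\to0$.

In all cases $\Pr(\mathcal E)\le3\varepsilon$ once $\kappa$ and $h_0$ are small. Since $\varepsilon$ is arbitrary, the theorem follows. Q.E.D.

## 5. DISCUSSIONS

All orders in this section that come from Theorem 6 are in probability and under its hypotheses.

*The size of the table.* The table has $N\asymp h^{-d}\eta^{-m}$ entries, so the middle term of (8) is of order $N^{-2/(2d+m)}$. No division of the table between states and decisions gives a smaller off-line order. This order is attained throughout the range
$$h^{2d/(2d-m)}\le\eta\le h^{1/2}.$$
Within that range, the order of the loss depends only on the number of entries. On-line, the choice $\eta=h^{1+m/(2d)}$ gives a loss of order at most $N^{-2(d+m)/(2d^2+2dm+m^2)}$, which is a strictly smaller power. For comparison, rounding $\pi([x])$ to $H$ gives a policy with loss $O(h^2+\eta^2)$, by (6) and B.2. For $d=2$ and $m=1$ the results are as follows.

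| Policy | Loss when $\eta=h$ | Loss with $N$ entries, suitably divided |
|---|---|---|
| Off-line Q-learning | $\Theta(h^{6/5})$ | $\Theta(N^{-2/5})$ |
| On-line Q-learning | $O(h^{4/3})$ | $O(N^{-6/13})$ |
| Rounded optimal policy | $O(h^2)$ | $O(N^{-2/3})$ |

*The role of aliasing.* For a deterministic system learned off-line, (11) becomes
$$W(x)=\tfrac12\sum_{k\ge1}\gamma^k\sum_ih_i\,|\partial_iV(X_k)|.$$
When $\eta=o(\sqrt h)$, Theorem 4 shows that the table overestimates the optimal value by this amount, up to $o(h)$ in probability. It is the gain from reaching the best corner of a cell at every stage, and even one decision variable suffices to collect it in all $d$ coordinates.

Perceptual aliasing smooths the sharp maximum at the corner. A near miss then costs quadratically rather than linearly, and the greedy decision has less reason to leave $\pi$. For $m<d$, (8) and (9) give $\delta_2/\delta_1\to0$ whenever $\eta=o(\sqrt h)$.

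A simulator can remove the incentive altogether by adding to the successor, before rounding, an independent vector uniform on the cell centred at the origin. The set $G$ is then enlarged by one layer of cells. This is classical dithering (Schuchman, 1964), and on average it is multilinear interpolation. The rounding error now has mean zero, so the proof of Theorem 2 applies with $\Phi=0$. It gives a loss $O(h^2+\eta^2)$ on every grid, in line with Santos and Vigo-Aguiar (1998).

*Scope.* Some genericity of the grids is necessary. If $d=m=1$, $f(x,u)=x+u$, there is no noise and $H=\Lambda$, then no rounding occurs off-line. The loss is $O(h^2)$ instead of the typical $h^{4/3}$.

The theorems concern limiting tables and finitely valued additive noise. Noise with a density smooths the rounding error itself and is not covered. The on-line results require (5), which has been verified here for episodic random exploration but not for exploration driven by the current table. The on-line lower bound is proved only for deterministic systems. The comparison of the two methods does not use it, and holds for noisy systems as well.

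## REFERENCES

Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, **296**, 625–635.

Bertsekas, D.P. (1975). Convergence of discretization procedures in dynamic programming. *IEEE Trans. Automat. Control*, **20**, 415–419.

Biçer, O., A.D. Kara and S. Yüksel (2025). Quantizer design for finite model approximations, model learning, and quantized Q-learning for MDPs with unbounded spaces. arXiv:2510.04355.

Cassels, J.W.S. (1957). *An Introduction to Diophantine Approximation*. Cambridge University Press.

Chow, C.-S. and J.N. Tsitsiklis (1991). An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE Trans. Automat. Control*, **36**, 898–914.

Kara, A.D., N. Saldi and S. Yüksel (2023). Q-learning for MDPs with general spaces: convergence and near optimality via quantization under weak continuity. *J. Mach. Learn. Res.*, **24**. arXiv:2111.06781.

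Kara, A.D. and S. Yüksel (2024). Q-learning for stochastic control under general information structures and non-Markovian environments. arXiv:2311.00123.

Saldi, N., S. Yüksel and T. Linder (2017). On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces. *Math. Oper. Res.*, **42**, 945–978.

Santos, M.S. and J. Vigo-Aguiar (1998). Analysis of a numerical dynamic programming algorithm applied to economic models. *Econometrica*, **66**, 409–426.

Schuchman, L. (1964). Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.*, **12**, 162–165.

Singh, S.P., T. Jaakkola and M.I. Jordan (1995). Reinforcement learning with soft state aggregation. *Advances in Neural Information Processing Systems*, **7**.

*The Limit of Grid-Based Dynamic Programming Near an Unstable Equilibrium* (2026). arXiv:2612.23350.

Thrun, S. and A. Schwartz (1993). Issues in using function approximation for reinforcement learning. *Proc. Connectionist Models Summer School*.

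Van Roy, B. (2006). Performance loss bounds for approximate value iteration with state aggregation. *Math. Oper. Res.*, **31**, 234–244.

Watkins, C.J.C.H. (1989). *Learning from Delayed Rewards*. Ph.D. thesis, University of Cambridge.

Whitt, W. (1978). Approximations of dynamic programs, I. *Math. Oper. Res.*, **3**, 231–243.
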